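# Moments and long memory of a generalized nonlinear ARCH model with a Lipschitz kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $r_t=\zeta_t\sigma_t$, $\sigma_t^2=Q^2(a+\sum_{j\ge1}b_jr_{t-j})+\gamma\sigma_{t-1}^2$, with standardized i.i.d. innovations and a Lipschitz function $Q$ such that $\mathrm{Lip}_Q^2\sum b_j^2<1-\gamma$. For real $p\ge2$ with $E|\zeta_0|^p<\infty$, we give a sufficient condition for $E|r_t|^p<\infty$ that weakens both conditions of Grublytė and Škarnulis. It is also necessary in two families of models with symmetric innovations. We then extend their long memory theorem from quadratic $Q^2$ to every such $Q$, with no density assumption on the innovations. Suppose that $b_j\sim\beta j^{d-1}$ with $\beta\neq0$ and $0<d<1/2$, that $Q(a)\ne0$, and that $E|r_0|^{2\nu}<\infty$ for some $1\le\nu\le2$. Then $m(a)=E|r_0|^\nu$ is differentiable at $a$. If $m'(a)\ne0$, the covariance of $|r_t|^\nu$ decays as $t^{2d-1}$ and its normalized partial sums tend to a fractional Brownian motion. If $\nu>1$ and $|Q|$ is convex and constant on no interval, $m'$ vanishes at no more than one point.

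## 1 Introduction

Grublytė and Škarnulis [11] introduced the conditionally heteroscedastic equation

$$r_t=\zeta_t\sigma_t,\qquad \sigma_t^2=Q^2(a+X_t)+\gamma\sigma_{t-1}^2,\qquad X_t=\sum_{j=1}^\infty b_jr_{t-j}. \tag{1}$$

Here $\sigma_t\ge0$, $0\le\gamma<1$, the $\zeta_t$ are i.i.d. with zero mean and unit variance, and $Q$ has Lipschitz constant $\mathrm{Lip}_Q$. The case $\gamma=0$ goes back to Doukhan et al. [6]. The kernel $Q(x)=\sqrt{c^2+x^2}$ gives the generalized quadratic ARCH (GQARCH) model. For $\gamma=0$, $Q(x)=x$ and symmetric innovations, $\{r_t\}$ has the law of the LARCH process studied in [8], [9].

Put $B_2=\sum_jb_j^2$ and $\mu_i=E\zeta_0^i$. A stationary solution with finite variance exists when

$$\mathrm{Lip}_Q^2B_2<1-\gamma, \tag{2}$$

and (2) is necessary for the GQARCH model with $a\neq0$ ([11], Theorem 4). For $p\ge2$, Theorems 4 and 5 of [11] give $E|r_t|^p<\infty$ under either of the conditions

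$$K_p^{2/p}\|\zeta_0\|_p^2\,\mathrm{Lip}_Q^2B_2<1-\gamma, \tag{3}$$

$$p\text{ is even and }\ \sum_{i=2}^p\binom pi|\mu_i|\,\mathrm{Lip}_Q^i\sum_{k\ge1}|b_k|^i<(1-\gamma)^{p/2}. \tag{4}$$

In (3), $K_p$ is any constant such that $\|\sum D_j\|_p^2\le K_p^{2/p}\sum\|D_j\|_p^2$ for all martingale differences $D_j$. Condition (4) extends the LARCH condition of [9].

Long memory is expected when

$$b_j\sim\beta j^{d-1},\qquad 0<d<1/2,\quad \beta\ne0. \tag{5}$$

It was proved for integer powers of the LARCH process in [8], and for smooth functions of that process by Berkes and Horváth [3]. For the squares of the quadratic model it was proved in ([6], Theorem 10) and ([11], Theorem 6). These proofs use Volterra series or an exact linear equation for $r_t^2$, and neither tool is available for general $Q$. The general case is raised in ([6], Sec. 4), and we know of no later solution.

The present paper improves both the moment theorems and the long memory theorem of [11], always under (2).

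Sec. 2 (Theorem 3) replaces (3) and (4) by a single weaker condition, valid for all real $p\ge2$. For Gaussian innovations it holds whenever

$$(p-1)\,\mathrm{Lip}_Q^2B_2<1-\gamma, \tag{6}$$

and the factor $p-1$ cannot be lowered. Moments of order $p<2$ are not considered.

Sec. 3 (Theorem 4) treats long memory for an arbitrary Lipschitz kernel with $Q(a)\neq0$. It covers a class of functionals $Y_t$ that includes $|r_t|$ and, if $Er_0^4<\infty$, also $r_t^2$. We show that $m(a)=EY_0$ is differentiable, even when $Q$ is not and the innovations are discrete, and that partial sums of $Y_t-EY_t$ behave like those of $m'(a)X_t$. Thus $\mathrm{cov}(Y_0,Y_t)$ has exact order $t^{2d-1}$ if and only if $m'(a)\ne0$. When $m'(a)=0$ we obtain only the bound $o(t^{2d-1})$. By Theorem 5, for $Y_t=r_t^2$ this happens for at most one $a$ if $|Q|$ is convex and constant on no interval. Sec. 4 derives a consequence for the leverage function.

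## 2 Stationary solution

Condition (2) is assumed from now on. Let $\mathcal F_t=\sigma(\zeta_s,s\le t)$. For a nonnegative predictable process $u$ that is bounded in $L^2$, set

$$(Tu)_t=\Big(\gamma u_{t-1}^2+Q^2\Big(a+\sum_{j\ge1}b_j\zeta_{t-j}u_{t-j}\Big)\Big)^{1/2}.$$

By orthogonality, $T$ is a contraction for the norm $\sup_t\|u_t\|_2$, with constant $(\gamma+\mathrm{Lip}_Q^2B_2)^{1/2}$. Its fixed point $\sigma=\sigma(a)=\lim_n T^n0$ gives the stationary $L^2$-solution of [11]. The variable $\sigma_t$ is a fixed measurable function of $\zeta_{t-1},\zeta_{t-2},\dots$, so the solution is ergodic. The contraction property also gives $\|\sigma_0(a)-\sigma_0(a')\|_2\le C|a-a'|$.

We use three known inequalities.

**Proposition 1.** *Let $p\ge2$ and $U,V\in L^p$.*

*(i) (Rio [16]) If $E[V|U]=0$, then $\|U+V\|_p^2\le\|U\|_p^2+(p-1)\|V\|_p^2$.*

*(ii) (Hanner [13]) $\|U+V\|_p^p+\|U-V\|_p^p\le(\|U\|_p+\|V\|_p)^p+\big|\|U\|_p-\|V\|_p\big|^p$.*

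*(iii) (Hypercontractivity, due to Bonami and Nelson; see [10]) If $\zeta$ is standard normal or Rademacher, then $\|x+y\zeta\|_p^2\le x^2+(p-1)y^2$ for all real $x,y$.*

Fix $p\ge2$ with $E|\zeta_0|^p<\infty$, and let $\zeta$ be a copy of $\zeta_0$. For $x\ge0$ and $y\in\mathbb R$ define

$$\Psi_\gamma(x,y)=\sup\big\|\big(\gamma V^2+(U+y\zeta V)^2\big)^{1/2}\big\|_p .$$

The supremum is over pairs $(U,V)$ independent of $\zeta$, with $V\ge0$, $\|U\|_p\le x$ and $\|V\|_p\le1$. It is nondecreasing in $x$.

**Lemma 2.** *(i) $\Psi_\gamma^2\le\gamma+\Psi_0^2$ and $\Psi_0^2(x,y)\le x^2+(p-1)\|\zeta\|_p^2y^2$.*

*(ii) If $p$ is even, then $\Psi_0^p(x,y)\le x^p+\sum_{i=2}^p\binom pi|\mu_i||y|^ix^{p-i}$.*

*(iii) If $\zeta$ is symmetric, then $\Psi_\gamma(x,y)=\|(\gamma+(x+y\zeta)^2)^{1/2}\|_p$.*

*Proof.* Part (i) follows from Minkowski's inequality in $L^{p/2}$ and Proposition 1(i). Part (ii) follows from the binomial formula, $\mu_1=0$ and Hölder's inequality.

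For (iii), let $z\in\mathbb R$ and let $\xi\in L^p$ be symmetric and independent of $(U,V)$. Hanner's inequality, applied given $|\xi|$, yields

$$E|zU+\xi V|^p\le E\big|z\|U\|_p+\xi\|V\|_p\big|^p\le E|zx+\xi|^p .$$

The second step holds because $(s,t)\mapsto E|zs+\xi t|^p$ is convex and even in each variable. Take standard normal $Z_1,Z_2$, independent of each other and of $(U,V,\zeta)$. Apply the last display given $Z_1$, with $z=Z_1$ and $\xi=yZ_1\zeta+\sqrt\gamma Z_2$. Since $E|sZ_1+tZ_2|^p=(s^2+t^2)^{p/2}E|Z_1|^p$, we obtain the upper bound in (iii). It is attained at $U=x$, $V=1$. $\square$

Let $\ell=\limsup_{|x|\to\infty}|Q(x)/x|$, so that $\ell\le\mathrm{Lip}_Q$. Define

$$x^{(n)}_{n+1}=0,\qquad x_j^{(n)}=\Psi_0(x_{j+1}^{(n)},\ell b_j)\ \ (1\le j\le n),\qquad x_j=\lim_nx_j^{(n)},\qquad \rho_p=\Psi_\gamma(x_2,\ell b_1). \tag{7}$$

The limits exist by monotonicity and are finite by Lemma 2(i). For symmetric innovations, each step of (7) is a one-dimensional integral.

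**Theorem 3.** *Assume (2). Let $p\ge2$ be real and $E|\zeta_0|^p<\infty$.*

*(i) If $\rho_p<1$, then $E|r_0|^p<\infty$ and $E|X_0|^p<\infty$.*

*(ii) Each of (3) and (4) implies both (2) and $\rho_p<1$. For standard normal or Rademacher innovations, $(p-1)\ell^2B_2<1-\gamma$ implies $\rho_p<1$.*

*(iii) Let $\zeta_0$ be symmetric and $Q^2(x)=c^2+\ell^2x^2$ with $c,\ell>0$. Then $\rho_p<1$ is also necessary for $E|r_0|^p<\infty$ in each of the following cases:*

*(a) $b_j=0$ for all $j\ge2$;*

*(b) $a=\gamma=0$ and $b_j=b_1\theta^{j-1}$, where $b_1\neq0$ and $0<\theta<1$.*

*Proof.* (i) Let $u=T^k0$ and suppose $u_0\in L^p$. Put $S=\sum_jb_j\zeta_{-j}u_{-j}$ and $U_j^{(n)}=\ell\sum_{i=j}^nb_i\zeta_{-i}u_{-i}$. The pair $(U_{j+1}^{(n)},u_{-j})$ is independent of $\zeta_{-j}$. Downward induction on $j$ therefore gives $\|U_j^{(n)}\|_p\le x_j^{(n)}\|u_0\|_p$. Letting $n\to\infty$ at $j=2$ and using the definition of $\Psi_\gamma$, we get

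$$\|(\gamma u_{-1}^2+\ell^2S^2)^{1/2}\|_p\le\rho_p\|u_0\|_p .$$

For every $\epsilon>0$ there is $c_\epsilon$ with $|Q(a+x)|\le c_\epsilon+(\ell+\epsilon)|x|$. Also $\|S\|_p\le C\|u_0\|_p$ by Proposition 1(i). Hence

$$\|(Tu)_0\|_p\le c_\epsilon+(\rho_p+C\epsilon)\|u_0\|_p .$$

For small $\epsilon$ this shows that the iterates $T^k0$ are bounded in $L^p$. Fatou's lemma gives $\sigma_0\in L^p$, and then $r_0,X_0\in L^p$.

(ii) We first check that $K_p^{2/p}\ge p-1$. Take independent Rademacher variables $\varepsilon_j$, and put $\lambda=\|1+y\varepsilon_1\|_p$ with $y>0$. The inequality defining $K_p$, applied to the martingale $\prod_{j\le n}(1+y\varepsilon_j)-1$, gives

$$(\lambda^n-1)^2\le K_p^{2/p}y^2(\lambda^{2n}-1)/(\lambda^2-1).$$

Thus $K_p^{2/p}\ge(\lambda^2-1)/y^2$, which tends to $p-1$ as $y\to0$. Lemma 2(i) gives $\rho_p^2\le\gamma+(p-1)\|\zeta\|_p^2\ell^2B_2$, so (3) implies $\rho_p<1$. For normal or Rademacher innovations, Lemma 2(iii) and Proposition 1(iii) remove the factor $\|\zeta\|_p^2$ from this bound.

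Under (4), put $s_k=\sum_{i=2}^p\binom pi|\mu_i||\ell b_k|^i$, so that $\sum_ks_k<(1-\gamma)^{p/2}$. Lemma 2(ii) and downward induction give $(x_j^{(n)})^p\le\sum_{k\ge j}s_k<1$. Consequently $\Psi_0^p(x_2,\ell b_1)\le\sum_ks_k$, and $\rho_p<1$ by Lemma 2(i). The left-hand sides of (3) and (4) are at least $\mathrm{Lip}_Q^2B_2$, so each condition implies (2).

(iii) Suppose $E|r_0|^p<\infty$. In case (a), $\rho_p^p=E(\gamma+\ell^2b_1^2\zeta^2)^{p/2}$. For fixed $s$, the function $a\mapsto E(\gamma s^2+\ell^2(a+b_1s\zeta)^2)^{p/2}$ is convex and even, so it is smallest at $a=0$. As $c>0$, we get $E\sigma_1^p>\rho_p^pE\sigma_0^p$. Stationarity forces $\rho_p<1$.

In case (b), $X_1=\theta X_0+b_1\zeta_0\sigma_0$ and $\sigma_0>\ell|X_0|$. The function $t\mapsto E|x+t\zeta|^p$ is even and strictly increasing on $[0,\infty)$. Hence $E|X_1|^p>\|\theta+\ell b_1\zeta\|_p^pE|X_0|^p$, and so $\|\theta+\ell b_1\zeta\|_p<1$. By homogeneity, $x_2=\theta x_1$ and $\rho_p=x_1=\|\theta x_1+\ell b_1\zeta\|_p$. If $x_1\ge1$, then

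$$1=\|\theta+\ell b_1\zeta/x_1\|_p\le\|\theta+\ell b_1\zeta\|_p<1,$$

a contradiction. $\square$

**Remark 1.** The factor $p-1$ in (6) is optimal. For $p=2$ this follows from the necessity of (2) in the GQARCH model. For $p>2$, take case (b) with $\ell=1$ and $b_1^2=\kappa(1-\theta^2)$, where $1/(p-1)<\kappa<1$. Then $B_2=\kappa$ and, as $\theta\to1$,

$$\|\theta+b_1\zeta\|_p^2=1+(1-\theta^2)\big((p-1)\kappa-1+o(1)\big).$$

The preceding proof shows that $E|r_0|^p=\infty$ for $\theta$ close to 1.

**Remark 2.** Consider the Gaussian GQARCH model with $\gamma=0.8$. For the fourth moment, (4) requires $B_2<1/150$, whereas (6) allows $B_2<1/15$. The fifth moment, which is used in [12] for asymptotic normality of the quasi-likelihood estimator, is finite when $B_2<1/20$.

**Example: asymmetric GARCH(1,1).** Let $\sigma_t^2=c^2+(a+br_{t-1})^2+\gamma\sigma_{t-1}^2$. Then $\rho_4<1$ reads $\mu_4b^4+2b^2\gamma+\gamma^2<1$. This is the condition of Sentana [17], which (4) does not recover, as noted in [11].

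## 3 Long memory

Let $Y_t=F(\sigma_t,\zeta_t)$ with $F$ measurable. We assume that $g(s)=EF(s,\zeta_0)$ is well defined and that, for some $0\le q\le1$,

$$|g(s)-g(s')|\le C(1+s+s')^q|s-s'|,\qquad s,s'\ge0. \tag{8}$$

Put $m(a)=Eg(\sigma_0(a))$, all other parameters being fixed, and $\eta=\min(1/12,1/2-d)$. Below, $B(\cdot,\cdot)$ is the beta function and $W_{d+1/2}$ is a fractional Brownian motion with $EW_{d+1/2}^2(s)=s^{2d+1}$.

**Theorem 4.** *Assume (2), (5) and (8).*

*(i) The function $m$ is differentiable on $\{a:Q(a)\ne0\}$, and $m'$ is locally Hölder of order $\eta$ there.*

*(ii) Let $Q(a)\ne0$, $EY_0^2<\infty$ and $E|r_0|^{2+2q}<\infty$. Put*

$$\kappa_1^2=m'(a)^2\beta^2B(d,1-2d)Er_0^2,\qquad \kappa_2^2=\kappa_1^2/(d(1+2d)).$$

*Then, as $t,n\to\infty$,*

$$\mathrm{cov}(Y_0,Y_t)=(\kappa_1^2+o(1))\,t^{2d-1}, \tag{9}$$

$$E\Big(\sum_{t=1}^n\big(Y_t-EY_t-m'(a)X_t\big)\Big)^2=o(n^{2d+1}), \tag{10}$$

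$$n^{-d-1/2}\sum_{t=1}^{[ns]}(Y_t-EY_t)\to_{D[0,1]}\kappa_2W_{d+1/2}(s). \tag{11}$$

**Theorem 5.** *Assume (2) and (5). Let $|Q|$ be convex and constant on no interval, and let $1<\nu\le2$. Then $m(a)=E|r_0|^\nu$ is strictly convex in $a$. In particular, $m'(a)=0$ for at most one $a$.*

**Remark 3.** For $Y_t=|r_t|^\nu$ with $1\le\nu\le2$, we have $q=\nu-1$, and the moment assumptions reduce to $EY_0^2<\infty$. Absolute returns therefore need only the finite variance guaranteed by (2).

For the GQARCH model and $Y_t=r_t^2$, we have $m(a)=(c^2+a^2)/(1-\gamma-B_2)$. Then (9) and (11) give Theorem 6 of [11] under its original hypotheses. Theorem 5 extends the role of the condition $a\ne0$ in that theorem to kernels such as $Q(x)=c+\theta_1x_++\theta_2x_-$ with $c,\theta_1,\theta_2>0$.

The indicators $\mathbf 1(r_t\le y)$ are covered when $c=\inf|Q|>0$ and $\zeta_0$ has a bounded density: take $F(s,z)=\mathbf 1(\max(s,c)z\le y)$ and $q=0$.

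**Remark 4.** Part (i) fails without an assumption such as (5). If all $b_j=0$, then $m(a)=g(|Q(a)|/\sqrt{1-\gamma})$, which need not be differentiable. The restriction $Q(a)\ne0$ is also needed, since $Q(x)=x$ and $g(s)=s$ give $m(a)=|a|m(1)$.

The proof of Theorem 4 rests on three lemmas. The main one, Lemma 8, imitates a small shift of $a$ by changing the law of a distant block of innovations. Expectations depend smoothly on that change of law, however rough $Q$ is.

Trading a shift for a change of measure is in the spirit of Bismut [5], and balancing smoothing against an approximation error resembles the method of Fournier and Printems [7]. Martingale projections, and the derivative of a mean as the leading coefficient, appear in the work of Ho and Hsing [14] on moving averages.

Write $\delta_N=N^{d-1/2}$, $w_u=(1+u)^{2d-2}$ and $P_s=E[\,\cdot\,|\mathcal F_s]-E[\,\cdot\,|\mathcal F_{s-1}]$. We often use the bounds

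$$|b_j|\le Cj^{d-1},\qquad \sum_{u>N/2}w_u+\sum_{j\ge N/2}b_j^2\le C\delta_N^2 .$$

Constants do not depend on time indices, on the horizons $N,M$, or on the inputs defined next. Those that use only the second moment of $r_0$ are locally uniform in $a$.

An *input* with horizon $N$ is a vector $\xi=(\xi_t)_{-N\le t\le0}$ with $\xi_{-N}\ge0$. Its *output* $\tau$ is defined by

$$\tau_{-N}=\xi_{-N},\qquad \tau_t=\Big(\gamma\tau_{t-1}^2+Q^2\Big(\xi_t+\sum_{-N<s<t}b_{t-s}\zeta_s\tau_s\Big)\Big)^{1/2},\quad -N<t\le0. \tag{12}$$

Inputs may be random. They are then required to be square integrable and predictable for a filtration $(\mathcal G_t)$ such that $\zeta_t$ is $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$.

**Lemma 6.** *The outputs of two inputs $\xi,\xi'$, predictable for the same filtration, satisfy*

$$E(\tau_t-\tau_t')^2\le C\sum_{u=0}^{t+N}w_uE(\xi_{t-u}-\xi'_{t-u})^2,\qquad E\tau_t^2\le C+C\sum_{u=0}^{t+N}w_uE\xi_{t-u}^2 .$$

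*Proof.* By (2), we can choose $\epsilon>0$ so that the numbers $\alpha_j=\gamma\mathbf 1(j=1)+(1+\epsilon)\mathrm{Lip}_Q^2b_j^2$ have sum $\bar\alpha<1$. Put $e_t=E(\tau_t-\tau_t')^2$. The Lipschitz property, orthogonality and $(x+y)^2\le(1+\epsilon^{-1})x^2+(1+\epsilon)y^2$ give

$$e_t\le CE(\xi_t-\xi_t')^2+\sum_{j=1}^{t+N}\alpha_je_{t-j}.$$

Iteration gives the first bound with $\sum_{k\ge0}\alpha_u^{*k}$ in place of $w_u$. For $u,k\ge1$,

$$\alpha_u^{*k}\le k\bar\alpha^{k-1}\max_{j\ge u/k}\alpha_j\le Ck^3\bar\alpha^{k-1}u^{2d-2},$$

so this sum is at most $Cw_u$ (cf. [6], Lemma 12). The second bound follows in the same way from $|Q(x)|\le|Q(0)|+\mathrm{Lip}_Q|x|$. $\square$

Put $|\xi|_w^2=\sum_{u=0}^Nw_u\xi_{-u}^2$. For deterministic $\xi$, let $H_N(\xi)=Eg(\tau_0)$. Since $q\le1$, condition (8), Lemma 6 and the Cauchy–Schwarz inequality give

$$|H_N(\xi)-H_N(\xi')|\le C(1+|\xi|_w+|\xi'|_w)^q|\xi-\xi'|_w. \tag{13}$$

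For $x\in\mathbb R$, let $\underline x$ be the input $(0,x,\dots,x)$. Denote its output by $\tau^{N,x}$ and put $m_N(x)=H_N(\underline x)$. The stationary solution is the output of $\underline a+h^N$, where

$$h^N_{-N}=\sigma_{-N},\qquad h_t^N=\sum_{s\le-N}b_{t-s}r_s=E[X_t|\mathcal F_{-N}],\quad -N<t\le0 .$$

The vector $h^N$ is $\mathcal F_{-N}$-measurable, so

$$E[g(\sigma_0)|\mathcal F_{-N}]=H_N(\underline a+h^N). \tag{14}$$

**Lemma 7.** *(a) If $p\ge2$ and $E|r_0|^p<\infty$, then $\big\||h^N|_w\big\|_p\le C\delta_N$.*

*(b) $\big\||h^N-\underline{h_0^N}|_w\big\|_2=o(\delta_N)$.*

*(c) $\|\sigma_t-\tau_t^{N,a}\|_2\le C\delta_{N+t}$ for $-N<t\le0$, and $|m_N(a)-m(a)|\le C\delta_N$.*

*(d) If $E|r_0|^{2+2q}<\infty$, then $\|P_{-k}g(\sigma_0)\|_2\le Ck^{d-1}$ for $k\ge1$. Without this moment assumption, $|\mathrm{cov}(\sigma_0,\sigma_t)|\le C(1+|t|)^{2d-1}$.*

*Proof.* (a) By Proposition 1(i), $\|h^N_{-u}\|_p^2\le C(N-u)^{2d-1}$ for $u<N$. Now use $\||h^N|_w\|_p^2\le\sum_uw_u\|h^N_{-u}\|_p^2$ and split the sum at $u=N/2$.

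(b) For $u\le N/2$,

$$E(h^N_{-u}-h^N_0)^2=Er_0^2\sum_{j\ge N}(b_{j-u}-b_j)^2 .$$

This is at most $C\delta_N^2$, and by (5) it is $o(\delta_N^2)$ for each fixed $u$. By dominated convergence, these $u$ contribute $o(\delta_N^2)$ to the squared norm. The remaining $u$ contribute at most $CN^{2d-2}N^{2d}=C\delta_N^4$.

(c) For $t=0$, use Lemma 6 and (a) with $p=2$. Other $t$ follow by a time shift. The bound for $m_N$ then follows from (8).

(d) Let $\tilde h$ be $h^k$ with the terms $b_{t+k}r_{-k}$ deleted from the coordinates $t>-k$. It is $\mathcal F_{-k-1}$-measurable, and

$$|h^k-\tilde h|_w^2=r_{-k}^2\sum_{u<k}w_ub_{k-u}^2\le Ck^{2d-2}r_{-k}^2 .$$

By (14), $P_{-k}g(\sigma_0)=P_{-k}\big(H_k(\underline a+h^k)-H_k(\underline a+\tilde h)\big)$. By (13), its $L^2$-norm is at most

$$Ck^{d-1}\big\|(1+|h^k|_w+|r_{-k}|)^qr_{-k}\big\|_2 .$$

The last norm is bounded, by Hölder's inequality and (a) with $p=2+2q$. The choice $g(s)=s$, $q=0$ needs only second moments. It gives $|\mathrm{cov}(\sigma_0,\sigma_t)|\le C\sum_{k\ge1}k^{d-1}(k+|t|)^{d-1}$, which proves the last claim. $\square$

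**Lemma 8.** *Let $K\subset\{Q\ne0\}$ be compact. There are $C,c,N_0>0$ with the following property. For all $a\in K$, $N\ge N_0$ and $M\ge3N$, there is a number $\kappa=\kappa(a,N,M)$ such that*

$$|m_M(a+x)-m_M(a)-\kappa x|\le C\Big(\frac{x^2}{\delta_N}+|x|\delta_N+(|x|N^{d-1})^{1/2}\Big),\qquad |x|\le c\delta_N. \tag{15}$$

*Proof. Step 1: changing the innovations.* Let $I=\{s:-2N<s\le-N\}$ and $\varphi(z)=(\mathrm{sgn}\,z-E\,\mathrm{sgn}\,\zeta_0)/2$. Then $|\varphi|\le1$, $E\varphi(\zeta_0)=0$ and $\mu:=E\zeta_0\varphi(\zeta_0)=E|\zeta_0|/2>0$.

Let $\lambda$ be real with $|\lambda|\le N^{-1/2}\le1/2$. Independently for each $s\in I$, with probability $|\lambda|$ replace $\zeta_s$ by a fresh variable that has density $1+\mathrm{sgn}(\lambda)\varphi$ with respect to the law of $\zeta_0$. Call the resulting sequence $\zeta^\lambda$. For $s\in I$, the variable $\zeta_s^\lambda$ has density $1+\lambda\varphi$, and

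$$E\zeta_s^\lambda=\lambda\mu,\qquad E(\zeta_s^\lambda-\zeta_s)^2\le3|\lambda| .$$

Let $(\mathcal G_t)$ be generated by the pairs $(\zeta_s,\zeta_s^\lambda)$.

Define $\tau^\lambda$ by (12) with horizon $M$, input $\underline a$ and innovations $\zeta^\lambda$. With respect to the original innovations, $\tau^\lambda$ is the output of the input $\xi_{-M}=0$, $\xi_t=a+R_t+\lambda\mu D_t$, where

$$R_t=\sum_{s\in I,\,s<t}b_{t-s}(\zeta_s^\lambda-\zeta_s-\lambda\mu)\tau_s^\lambda,\qquad D_t=\sum_{s\in I,\,s<t}b_{t-s}\tau_s^\lambda .$$

The number $A=\max_t\|\tau_t^\lambda\|_2$ is finite, since the recursion has finitely many steps. The terms of $R_t$ are martingale differences, so

$$ER_t^2\le3|\lambda|A^2\sum_{s\in I,\,s<t}b_{t-s}^2,\qquad \|D_t\|_2\le CAN^d .$$

Lemma 6 gives $\max_t\|\tau_t^\lambda-\tau_t^{M,a}\|_2\le CA(|\lambda|^{1/2}+\delta_N)$. Hence $A\le C$ if $N_0$ is large. Since $M+s>N$ on $I$, Lemma 7(c) then yields

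$$\|\tau_s^\lambda-\sigma_s\|_2\le C(|\lambda|^{1/2}+\delta_N),\qquad s\in I .$$

*Step 2: the change acts as a shift of $a$.* The mean $\bar\sigma=E\sigma_0(a)$ is continuous in $a$. It is positive on $K$, because $\sigma_0=0$ a.s. would force $X_0=0$ and $Q(a)=0$. Put

$$x=\lambda\mu\bar\sigma\sum_{s\in I}b_{-s}.$$

By (5), $|x|\asymp|\lambda|N^d$ uniformly on $K$. Thus $|x|\le C\delta_N$, and the range $|\lambda|\le N^{-1/2}/2$ covers an interval $|x|\le c\delta_N$.

We estimate $E|\xi-\underline{a+x}|_w^2$. Splitting at $u=N/2$ gives $\sum_uw_uER_{-u}^2\le C|\lambda|\delta_N^2$. For $u>N/2$ we use $\|\lambda\mu D_{-u}-x\|_2\le C|x|$, which contributes at most $Cx^2\delta_N^2$. For $u\le N/2$ we write

$$D_{-u}-\bar\sigma\sum_{s\in I}b_{-s}=\sum_{s\in I}b_{-u-s}(\tau_s^\lambda-\sigma_s)+\sum_{s\in I}b_{-u-s}(\sigma_s-\bar\sigma)+\bar\sigma\sum_{s\in I}(b_{-u-s}-b_{-s}).$$

The first sum has $L^2$-norm at most $CN^d(|\lambda|^{1/2}+\delta_N)$ by Step 1. The second has norm at most $CN^{d-1}N^{d+1/2}=CN^d\delta_N$ by Lemma 7(d). In the third, all but $2u$ coefficients cancel, so it is at most $CuN^{d-1}$ in absolute value. Therefore

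$$\|\lambda\mu D_{-u}-x\|_2\le C|x|(|\lambda|^{1/2}+\delta_N+u/N).$$

Since $\sum_{u\le N/2}w_u(u/N)^2\le C\delta_N^2$ and $|x|\le C\delta_N$, Lemma 6 gives

$$\|\tau_0^\lambda-\tau_0^{M,a+x}\|_2\le C\delta_N(|x|+|\lambda|^{1/2})\le C\big(|x|\delta_N+(|x|N^{d-1})^{1/2}\big). \tag{16}$$

By (8), the same bound holds for $|Eg(\tau_0^\lambda)-m_M(a+x)|$. Moreover, $\|\tau_0^{M,a+x}-\tau_0^{M,a}\|_2\le C|x|$ by Lemma 6. Together with (16) and Lemma 7(c), this shows that $\|\tau_0^\lambda-\tau_0^{N,a}\|_2\le C\delta_N$.

*Step 3: smoothness in $\lambda$.* For complex $z$ put

$$\Pi_z=\prod_{s\in I}(1+z\varphi(\zeta_s)),\qquad \Phi(z)=E[g(\tau_0^{M,a})\Pi_z].$$

Then $\Phi$ is a polynomial, $\Phi(0)=m_M(a)$, and $\Phi(\lambda)=Eg(\tau_0^\lambda)$ for real $|\lambda|\le N^{-1/2}$. The variable $\tau_0^{N,a}$ is independent of $\Pi_z$, and $E\Pi_z=1$. Hence

$$\Phi(z)-m_N(a)=E\big[(g(\tau_0^{M,a})-g(\tau_0^{N,a}))\Pi_z\big].$$

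Let $|z|\le N^{-1/2}$ and $\lambda=\mathrm{Re}\,z$. Then $|1+z\varphi|^2\le(1+\lambda\varphi)^2(1+4/N)$, so $|\Pi_z|\le e^2\Pi_\lambda$. By the last bound of Step 2,

$$|\Phi(z)-m_N(a)|\le e^2E|g(\tau_0^\lambda)-g(\tau_0^{N,a})|\le C\delta_N .$$

Cauchy's estimates now give, for real $|\lambda|\le N^{-1/2}/2$,

$$|\Phi(\lambda)-\Phi(0)-\lambda\Phi'(0)|\le C\delta_NN\lambda^2\le Cx^2/\delta_N .$$

Define $\kappa$ by $\kappa x=\lambda\Phi'(0)$. Combining the last display with Step 2 proves (15). $\square$

*Proof of Theorem 4.* (i) Let $a$ range over a compact interval $K\subset\{Q\ne0\}$. Put

$$S_M(x)=\frac{m_M(a+x)-m_M(a)}x,\qquad J_N=\{x:\delta_NN^{-1/3}\le|x|\le\delta_NN^{-1/12}\}.$$

For large $N$ and $M\ge3N$, dividing (15) by $|x|$ shows that $S_M$ oscillates by at most $CN^{-\eta}$ on $J_N$.

Let $N$ run through the large powers of two not exceeding $M/3$. Consecutive sets $J_N$ overlap. For large $M$, their union contains $\{\delta_MM^{-1/4}\le|x|\le y_0\}$, with a fixed $y_0\in(0,1)$. Also $|y|\ge1/N$ for $y\in J_N$. Summing the oscillations, which form a geometric series, we get

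$$|S_M(x)-S_M(y)|\le C|y|^\eta\qquad\text{if }\ \delta_MM^{-1/4}\le|x|\le|y|\le y_0. \tag{17}$$

Let $M\to\infty$. By Lemma 7(c), the quotient $S(x)=(m(a+x)-m(a))/x$ satisfies the same bound whenever $0<|x|\le|y|\le y_0$. Hence $m'(a)$ exists, and $|S(y)-m'(a)|\le C|y|^\eta$ uniformly on $K$. If $a,a+y\in K$ and $|y|\le y_0$, then $S(y)$ is within $C|y|^\eta$ of both $m'(a)$ and $m'(a+y)$. This proves the Hölder property.

(ii) Fix $a$. Let $\omega(x)=|x|^\eta$ for $|x|\le1$ and $\omega(x)=|x|^q$ for $|x|>1$. We claim that, for some $\epsilon_M\to0$ and all large $M$,

$$|m_M(a+x)-m_M(a)-m'(a)x|\le\epsilon_M(\delta_M+|x|)+C|x|\omega(x),\qquad x\in\mathbb R. \tag{18}$$

For $|x|<\delta_MM^{-1/4}$ and for $|x|>y_0$, this follows from (13). In the remaining range take $y=\max(|x|,\delta_M^{1/2})$. By (17), Lemma 7(c) and the proof of (i),

$$|S_M(x)-m'(a)|\le C(y^\eta+\delta_M/y)\le C(|x|^\eta+\delta_M^{\eta/2}).$$

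This proves (18).

Put $Z_t=Y_t-m(a)-m'(a)X_t$. We next show that

$$\|E[Z_0|\mathcal F_{-M}]\|_2=o(\delta_M). \tag{19}$$

Write $h=h^M$, and note that $E[Y_0|\mathcal F_{-1}]=g(\sigma_0)$ and $|\underline{h_0}|_w\le C|h|_w$. By (13) and (14),

$$|E[Y_0|\mathcal F_{-M}]-m_M(a+h_0)|\le C(1+|h|_w)^q\,|h-\underline{h_0}|_w .$$

For $q=0$, the right-hand side is $o(\delta_M)$ in $L^2$ by Lemma 7(b). For $q>0$ there is an additional term, at most $C|h|_w^{1+q}$. Its $L^2$-norm is $O(\delta_M^{1+q})$ by Lemma 7(a).

We also have $\|h_0\omega(h_0)\|_2=o(\delta_M)$. For $q>0$, this follows from $\omega(x)\le|x|^{\min(\eta,q)}+|x|^q$ and $\|h_0\|_{2+2q}\le C\delta_M$.

For $q=0$, the variable $\omega(h_0)$ is bounded and tends to zero in probability, so it suffices to show that $h_0^2/\delta_M^2$ is uniformly integrable. Split $r_s$ into the conditionally centered versions of $r_s\mathbf 1(|r_s|\le A)$ and $r_s\mathbf 1(|r_s|>A)$. The corresponding first part of $h_0/\delta_M$ is bounded in $L^4$ by Proposition 1(i). The second part tends to zero in $L^2$ as $A\to\infty$, uniformly in $M$. This gives uniform integrability.

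Applying (18) at $x=h_0=E[X_0|\mathcal F_{-M}]$, we obtain

$$\big\|E[Y_0-m'(a)X_0|\mathcal F_{-M}]-m_M(a)\big\|_2=o(\delta_M).$$

Centering does not increase the $L^2$-norm, so (19) follows.

Let $z_k=\|P_{-k}Z_0\|_2$. By Lemma 7(d), the assumption $EY_0^2<\infty$ and (19),

$$z_k\le C(1+k)^{d-1},\qquad \sum_{k\ge M}z_k^2=o(M^{2d-1}). \tag{20}$$

The projections of $X_0$ obey the first of these bounds as well. Let each of $V,V'$ be one of the processes $X,Z$, with at least one equal to $Z$, and let $v_k,v_k'$ be their projection norms. For each $\epsilon>0$,

$$|\mathrm{cov}(V_0,V_t')|\le\sum_{k\ge0}v_kv'_{k+t}\le C(1+\epsilon t)^dt^{d-1}+\Big(\sum_{k\ge\epsilon t}v_k^2\sum_{k\ge\epsilon t}v_k'^2\Big)^{1/2}\le(C\epsilon^d+o(1))t^{2d-1}.$$

All these covariances are therefore $o(t^{2d-1})$. Taking $V=V'=Z$ gives (10). Since

$$\mathrm{cov}(X_0,X_t)=Er_0^2\sum_jb_jb_{j+t}\sim\beta^2B(d,1-2d)Er_0^2\,t^{2d-1},$$

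we also get (9).

Finally, we use the invariance principle of [1], as do [6] and [11]. For a moving average with coefficients (5) and stationary ergodic square integrable martingale difference innovations, it states that the partial sums up to $[ns]$, divided by the standard deviation of the $n$th sum, converge in $D[0,1]$ to $W_{d+1/2}(s)$. This applies to $X_t$.

The normalized partial sums of $Z_t$ have vanishing finite-dimensional limits by (10). They are tight by the usual moment criterion ([4], Theorem 15.6), because $Z$ is stationary and $E(\sum_{t=1}^kZ_t)^2\le Ck^{2d+1}$ with $2d+1>1$. This proves (11). $\square$

*Proof of Theorem 5.* Here $g(s)=s^\nu E|\zeta_0|^\nu$. We propagate convexity backwards in time, as in the comparison results of [2] and [15]. Write an input as $(s,x_1,\dots,x_N)$ and put $H_0=g$. One step of (12) gives

$$H_N(s,x_1,\dots,x_N)=G_N\big((\gamma s^2+Q^2(x_1))^{1/2},x_2,\dots,x_N\big),$$

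$$G_N(v,x_2,\dots,x_N):=EH_{N-1}(v,\,x_2+b_1v\zeta,\dots,x_N+b_{N-1}v\zeta).$$

We claim that $G_N$ and $H_N$ are jointly convex and nondecreasing in their first argument. Suppose that $H_{N-1}$ has these properties. Then $G_N$ is convex. The function $v'\mapsto EH_{N-1}(v,x_2+b_1v'\zeta,\dots,x_N+b_{N-1}v'\zeta)$ is convex and, by Jensen's inequality, smallest at $v'=0$. Hence $G_N$ is nondecreasing in $v\ge0$. The function $(\gamma s^2+Q^2(x_1))^{1/2}$ is convex and nondecreasing in $s\ge0$, so $H_N$ inherits both properties. The claim follows by induction.

Let $a<a'$ and $\hat a=(a+a')/2$. Put

$$\hat\sigma_t=\tfrac12(\sigma_t(a)+\sigma_t(a')),\qquad \hat\xi^N=\underline{\hat a}+\tfrac12(h^N(a)+h^N(a'))=(\hat\sigma_{-N},\hat x_1,\dots,\hat x_N),$$

with $\hat\xi^0=\hat\sigma_0$. Convexity gives $\hat\sigma_{1-N}\ge(\gamma\hat\sigma_{-N}^2+Q^2(\hat x_1))^{1/2}$. Consequently

$$EH_N(\hat\xi^N)\le EG_N(\hat\sigma_{1-N},\hat x_2,\dots,\hat x_N)=EH_{N-1}(\hat\xi^{N-1}).$$

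By (13) and Lemma 7, $EH_N(\hat\xi^N)\to m(\hat a)$. Therefore

$$m(\hat a)\le Eg(\hat\sigma_0)\le\tfrac12(m(a)+m(a')).$$

The last inequality is strict unless $\sigma_0(a)=\sigma_0(a')$ a.s.

In that case the two solutions coincide at all times, by joint stationarity. Thus $|Q|(a+X_0)=|Q|(a'+X_0)$ a.s. The equation $|Q|(a+x)=|Q|(a'+x)$ has at most one root, since two roots $y_1<y_2$ would make the convex function $|Q|$ constant on $[a+y_1,a'+y_2]$. So $X_0$ is constant. Its variance is $B_2E\sigma_0^2$, whence $\sigma_0=0$ and $Q(a)=Q(a')=0$. Then $|Q|$ vanishes on $[a,a']$, a contradiction.

Thus $m$ is strictly midpoint convex. Being continuous, it is strictly convex. $\square$

## 4 Leverage

Leverage at lag $t$ means that $\mathrm{cov}(\sigma_t^2,r_0)<0$; see [9]. Proposition 9 of [11] determines this sign on an initial range of lags for the GQARCH model. It assumes $B_2<(1-\gamma)/5$, $\mu_3=0$, a finite third moment and sign conditions on the $b_j$. Theorem 4 gives a complementary statement for general $Q$ at most of the large lags.

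**Proposition 9.** *Assume (2), (5), $Q(a)\ne0$ and $Er_0^4<\infty$, and let $m(a)=Er_0^2$. Then*

$$\sum_{t\ge M}\big(\mathrm{cov}(\sigma_t^2,r_0)-m(a)m'(a)b_t\big)^2=o(M^{2d-1}).$$

*In particular, if $\beta m'(a)<0$, the proportion of lags $t\in[M,2M]$ with leverage tends to one.*

*Proof.* Take $Y_t=r_t^2$. For $t\ge1$,

$$\mathrm{cov}(\sigma_t^2,r_0)=E[Y_tr_0]=m(a)m'(a)b_t+E[r_0P_0Z_t].$$

The last term is at most $z_t\|r_0\|_2$ in absolute value, so the first claim follows from (20). If $\beta m'(a)<0$ and $M$ is large, each lag in $[M,2M]$ without leverage contributes at least $cM^{2d-2}$ to the sum, for some $c>0$. There can be only $o(M)$ such lags. $\square$
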